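# Catastrophic Overtraining Does Not Need Shared Features

Claude

*Autonomous unpublished manuscript*

## Abstract

A longer pre-training run can give a worse model after fine-tuning. Springer et al. (2025) named this **catastrophic overtraining** and proved it for two-layer linear networks. Their theorem assumes that the two tasks have identical singular vectors and that the late singular values of the fine-tuning task are more than four times larger. We remove both assumptions. For almost every fine-tuning task and every regularization strength, two spectra determine the error of the fine-tuned model on the pre-training task, up to an explicit additive term. They are the spectra of the pre-training task and of the difference between the tasks. When this difference has a diffuse, randomly oriented component, we obtain an exact high-dimensional criterion for each new pre-training feature to be harmful. Overtraining then occurs however small the component is and however strong the regularizer is. Under early stopping, it has a sharp critical fine-tuning time. Our guarantees hold for SGD with batch size one.

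## 1 Introduction

Pre-training is usually judged by the base model, although the deployed model has also been fine-tuned. Springer et al. (2025) found that the two can move in opposite directions. Later checkpoints forget more when fine-tuned, which they call *progressive sensitivity*, and the extra forgetting can outweigh the gain from pre-training.

Their main theorem (Theorem 4.7, building on Theorem 4.6) concerns two linear tasks with the same singular vectors and with singular values $a_i$ and $b_i$. If $b_i>4a_i$ for all $i>r$, then unregularized fine-tuning leaves a larger pre-training loss with each feature learned beyond the $r$th. Regularization postpones this turning point. Shared singular vectors reduce the problem to independent scalar problems, but they confine the fine-tuning task to a set of measure zero. The condition $b_i>4a_i$ also excludes tasks that keep the pre-training features at their original size.

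We show that **overtraining is governed by the spectrum of the difference between the tasks, and needs neither shared nor enlarged features.** Our contributions are the following.

1. **Arbitrary tasks.** The earlier misalignment condition does not imply overtraining once the singular vectors differ (Proposition 2.2). We replace it by a two-sided law that holds for every pair of tasks (Theorem 3.1) and gives a scaling law for the best checkpoint (Corollary 3.2).
2. **An exact threshold.** For a broad class of random task shifts, we prove progressive sensitivity and determine which features are harmful (Theorem 3.3). The inflection point is finite for every regularization strength. Setting the random shift to zero recovers the earlier conclusions with the optimal constant.
3. **Finite fine-tuning budgets.** Late features are harmful above an explicit fine-tuning time and helpful below it (Theorem 3.4). We also replace the exponentially large batches of the earlier analysis by batch size one and a polynomial number of steps (Theorem 2.1).

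## 2 Large fine-tuning features need not cause overtraining

### 2.1 Setup

We use the model of Springer et al. (2025), with no restriction on the fine-tuning task. Throughout, $\|\cdot\|$ is the Frobenius norm, $[M]_n$ is a rank-$n$ truncated SVD, and $\|M\|_{(n)}=\|[M]_n\|$.

**Pre-training.** The network is $\theta=W_1W_2$ with $W_1,W_2\in\mathbb R^{d\times d}$, and inputs are standard Gaussian. The pre-training task is $A=U\operatorname{diag}(a_1,\dots,a_d)V^\top$ with $a_1>\dots>a_d>0$, and its loss is $\|\theta-A\|^2$. In the incremental learning regime (Saxe et al., 2019; Gidel et al., 2019), training passes close to a balanced factorization of $A_n=[A]_n$ for $n=1,\dots,d$ in turn. We call this point *checkpoint $n$*.

**Fine-tuning.** The fine-tuning task is any $B\in\mathbb R^{d\times d}$. From checkpoint $n$, with product $\theta^{(0)}\approx A_n$, we run $K$ steps of SGD with learning rate $\eta$ on
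$$
\mathbb E_x\|(\theta-B)x\|^2+\lambda\|\theta-\theta^{(0)}\|^2,\qquad \lambda\ge0 .
$$
We write $\kappa=1+\lambda$ and call $T=2\eta K$ the fine-tuning time.

### 2.2 Results

We first identify the fine-tuned model.

**Theorem 2.1** (Informal version of Theorem A.3). *Fix $A$, $\lambda$ and $n<d$. For almost every $B$, SGD with any batch size approaches*
$$
\theta_n=\frac{[B+\lambda A_n]_n}{1+\lambda}. \tag{1}
$$
*The number of steps is polynomial in the dimension, the inverse accuracy and the conditioning of the problem. If the tasks share their ordered singular vectors, this holds for every $n\le d$.*

For comparison, the batch size assumed by Springer et al. is exponential in the ratio of the largest to the smallest singular value.

Define the loss after fine-tuning and the forgetting by
$$
L_n=\|\theta_n-A\|^2,\qquad \Delta_n=L_n-\|A_n-A\|^2,
$$
with $\theta_0=0$. Progressive sensitivity means that $\Delta_n$ increases. The *inflection point* is the first checkpoint from which $L_n$ keeps increasing. Neither property follows from large fine-tuning singular values alone.

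**Proposition 2.2.** *Let $\lambda=0$, $d\ge3$ and $\alpha>1$. There is a nonempty open set of pairs $(A,B)$ with $\sigma_i(B)>\alpha a_i$ for all $i$, on which $L_n$ and $\Delta_n$ strictly decrease over $1\le n\le d$.*

*Proof.* Take $B=\operatorname{diag}(2\alpha,\varepsilon/2,\dots,\varepsilon/d)$ and $A=\frac1d\mathbf 1\mathbf 1^\top+\varepsilon^2A'$, where $A'$ is positive semidefinite, has simple spectrum, and satisfies $A'\mathbf 1=0$. For small $\varepsilon$ we have $a_1=1$ and $a_i=O(\varepsilon^2)$ for $i\ge2$, so the hypothesis holds. For $n\ge2$,
$$
L_n-L_{n-1}=B_{nn}^2-2B_{nn}A_{nn}=-\frac{2\varepsilon}{nd}+O(\varepsilon^2).
$$
The increment of $\Delta_n$ is larger only by $a_n^2=O(\varepsilon^4)$. Both spectra are simple, so these strict inequalities persist nearby. ∎

## 3 Catastrophic overtraining for general tasks

### 3.1 Arbitrary tasks

Let
$$
R_n=\|A-A_n\|,\qquad S_n=\frac{\|B-A\|_{(n)}}{1+\lambda},\qquad \rho=\min_{0\le k\le d}(R_k+S_k).
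$$
Here $R_n$ is the part of $A$ not yet learned, and it decreases. The quantity $S_n$ is the part of the regularized task shift that fits into rank $n$, and it increases. The error after fine-tuning follows the larger of the two.

**Theorem 3.1** (Overtraining curve). *For all $A$, $B$, $\lambda\ge0$ and $0\le n\le d$, the model (1) satisfies:*

1. $\big|\sqrt{L_n}-\max\{R_n,S_n\}\big|\le4\rho$.
2. $\max\{R_n,\ \tfrac12S_n-\tfrac32R_{\lfloor n/2\rfloor}\}\le\sqrt{L_n}\le R_n+3S_n$.
3. *The fine-tuning loss $\|\theta_n-B\|^2$ is nondecreasing in $\lambda$.*

*Proof sketch.* For $k\le n$, the matrix being truncated is $A_k$, plus the task shift, plus a remainder of norm at most $R_k$. A rank-$k$ term can shield only about $k$ directions of the shift from the truncation. The remaining rank is therefore spent on the shift. Appendix A.3 gives the proof.

If $k$ attains $\rho$, then $\sqrt{L_k}\le3\rho$, whereas $\sqrt{L_n}\ge S_n-4\rho$. Moreover, for $k\le n<n'$, both $L_{n'}>L_n$ and $\Delta_{n'}>\Delta_n$ hold as soon as $S_{n'}>S_n+9\rho$.

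An error of order $\rho$ in part 1 is unavoidable. For $A=\operatorname{diag}(1,\varepsilon)$, $B=\operatorname{diag}(1,\frac12)$, $\lambda=0$ and $n=1$, both the left side and $\rho$ tend to $\frac12$ as $\varepsilon\to0$.

**Corollary 3.2** (Scaling law). *Suppose $a_i\asymp i^{-p}$ with $p>\frac12$, and $\sigma_i(B-A)\asymp\gamma i^{-q}$ for $i\le d/2$, with $0\le q<\frac12$. Whatever the singular vectors,*
$$
L_n\asymp n^{1-2p}+\frac{\gamma^2}{(1+\lambda)^2}\,n^{1-2q}\qquad(1\le n\le d/2),
$$
*with constants independent of $d,\gamma,\lambda$. If $n_*=((1+\lambda)/\gamma)^{1/(p-q)}$ lies in this range, then the best checkpoint in the range is of order $n_*$. A checkpoint $n\ge n_*$ is worse by a factor of order $(n/n_*)^{1-2q}$.*

*Proof.* In this range $R_{\lfloor n/2\rfloor}\asymp R_n\asymp n^{1/2-p}$ and $S_n\asymp\gamma n^{1/2-q}/\kappa$. Part 2 of Theorem 3.1 gives $\sqrt{L_n}\asymp R_n+S_n$. The two terms balance at $n_*$. ∎

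For example, let $B-A$ have a flat spectrum and norm $\varepsilon$. Then $n_*\asymp d^{1/(2p)}=o(d)$ for fixed $\varepsilon$ and $\lambda$. Overtraining can therefore cost an unbounded factor for arbitrarily close tasks.

### 3.2 Diffuse task shifts

We next recover step-by-step monotonicity. Let
$$
B=U\operatorname{diag}(b_1,\dots,b_d)V^\top+G,
$$
where $b_i$ is decreasing and $G$ has uniformly random singular vectors and singular values $\sigma_j(G)\approx\psi(j/d)$. The profile $\psi$ is arbitrary up to mild regularity (Assumption A.2). The setting of Springer et al. is $G=0$.

Let $Y(z)$ be the limiting top singular value of $G$ plus a rank-one matrix of norm $z$. Equation (3) below expresses $Y$ in terms of $\psi$. Put
$$
z_n=b_n+\lambda a_n,\qquad \Theta_n(\lambda)=Y(z_n)-2(1+\lambda)\,a_nY'(z_n). \tag{2}
$$

**Theorem 3.3** (Exact threshold; informal version of Theorem A.4). *Fix $\varepsilon>0$. With probability tending to one as $d\to\infty$, the following hold simultaneously for all $n\le(1-\varepsilon)d$.*

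1. ***Sensitivity is progressive:*** $\Delta_n>\Delta_{n-1}$.
2. ***The criterion is exact:*** *$L_n>L_{n-1}$ if $\Theta_n(\lambda)>0$, and $L_n<L_{n-1}$ if $\Theta_n(\lambda)<0$.*
3. ***Regularization delays overtraining but cannot remove it:*** *the inflection point is nondecreasing in $\lambda$ and is at most $\#\{n:2(1+\lambda)a_n>\psi(0)\}$, which does not depend on $d$.*

*Proof sketch.* Feature $n$ ends fine-tuning with size $Y(z_n)/\kappa$ and overlap $Y'(z_n)$ with its original direction. It therefore changes the loss by $Y(z_n)\Theta_n/\kappa^2$. Spectral measures let us treat growing $n$ as well. Monotonicity in $\lambda$ follows from the convexity of $Y$.

Two special cases show what the criterion adds.

**Shared singular vectors.** If $G=0$, then $Y(z)=z$, and feature $n$ is harmful exactly when $b_n>(2+\lambda)a_n$. This holds in every dimension and replaces the sufficient condition $b_n>4a_n$, $\lambda=0$.

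**Unchanged features.** Let $b_i=a_i$, and let $G$ have independent $\mathcal N(0,\gamma^2/d)$ entries. Then $Y(z)=z+\gamma^2/z$ for $z>\gamma$, and $Y(z)=2\gamma$ otherwise. The criterion $\Theta_n>0$ becomes
$$
a_n<\frac{\sqrt3\,\gamma}{1+\lambda}.
$$
Every late feature satisfies this, for any $\gamma>0$ and any $\lambda$.

### 3.3 Fine-tuning for a fixed time

So far, fine-tuning has run to convergence. The experiments of Springer et al. instead limit the update through the learning rate, which in our model limits $T$. Let
$$
\phi(T)=\int_0^1\cosh(T\psi(u))\,du,
$$
and let $T_*$ be the unique positive solution of $\phi(2T)=\sqrt2\,\phi(T)$.

**Theorem 3.4** (Critical time; informal version of Theorem A.5). *In the limit $d\to\infty$, progressive sensitivity holds at every fine-tuning time $T>0$. All sufficiently late features are harmful if $T>T_*$, and all are helpful if $T<T_*$.*

*Proof sketch.* A late feature is small, so it evolves almost linearly under $G$. Its size is multiplied by $\phi(2T)$, and its component along its original direction by $\phi(T)^2$. It changes the loss by about $a_n^2(\phi(2T)^2-2\phi(T)^2)$.

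The critical time does not depend on $\lambda$, $(a_i)$ or $(b_i)$. For the Gaussian shift, $T_*\approx0.50/\gamma$. Thus a small enough learning rate keeps late features useful, which no fixed penalty achieves at convergence.

## 4 Related Work

**Catastrophic overtraining.** The model, the terminology and the idea that fine-tuning cannot activate unlearned features come from Springer et al. (2025). The threshold for $G=0$ can be read off the limit computed in their appendix, although they do not state it. Feng et al. (2026) extend the model to three training stages and retain shared singular vectors. Rofin et al. (2026) link overtraining to learning rate decay and sharpness, using language models and diagonal networks. Nwemadji et al. (2026) show that pre-training can slow LoRA in single-index models, and Anguita et al. (2026) study its effect on the inductive bias of diagonal networks. We know of no earlier overtraining theorem for this model without shared singular vectors.

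**Dynamics of linear networks.** The Riccati solution of the balanced two-layer flow is classical (Yan et al., 1994; Fukumizu, 1998; Braun et al., 2022). Generic convergence to a best low-rank fit is also known (Bah et al., 2022). We use these ideas in Theorem 2.1, whose role is to give a quantitative SGD guarantee from the checkpoints.

**Truncated SVD.** Achlioptas and McSherry (2007) and Du et al. (2017) give upper bounds on the error of a perturbed truncated SVD. Our bound $\sqrt{L_n}\le R_n+3S_n$ is of this standard type. Overtraining additionally requires lower bounds for each individual pair of tasks.

**Spiked random matrices.** We use the outlier theorem of Benaych-Georges and Nadakuditi (2012) and the spectral measure viewpoint of Noiry (2021). For $\lambda=0$, $b_i=a_i$ and finitely many features, criterion (2) is the optimal hard-thresholding rule of Gavish and Donoho (2014) and Donoho et al. (2023). This is the origin of the constant $\sqrt3$. In our problem the matrix being truncated changes with $n$, and $n$ ranges up to order $d$. Spiked models have also been applied to generalization in linear networks (Lampinen and Ganguli, 2019), early stopping (Coeurdoux et al., 2026) and LoRA (Xie and Alanwar, 2026).

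## 5 Discussion

Each pre-training feature gives fine-tuning one more unit of rank. When the task shift has many directions stronger than that feature, the extra rank goes to the shift and the model ends further from the pre-training task. This explains why overtraining can occur between nearly identical tasks.

Our results have several limits. Like the earlier theorem, they concern two linear layers, isotropic inputs, near-ideal checkpoints, the pre-training loss, and a penalty held fixed across checkpoints. Our learning rate is polynomially small, which is more restrictive than the earlier condition. Theorem 3.3 is asymptotic and omits the last $\varepsilon d$ checkpoints. Theorem 3.4 takes $d\to\infty$ before $n\to\infty$. We have not tested the predicted thresholds on language models.

## A Omitted Proofs from Sections 2 and 3

### A.1 Formal Definitions and Assumptions

**Checkpoints.** Let $\Sigma_n=\operatorname{diag}(a_1,\dots,a_n,0,\dots,0)$. The *ideal checkpoint* is $W_1=U\Sigma_n^{1/2}$, $W_2=\Sigma_n^{1/2}V^\top$. Fine-tuning starts from any weights within distance $\xi$ of it. This is the only property of pre-training that we use. It is the conclusion of Theorem A.1 in Springer et al. (2025), where $\xi=e^{-C\tau}$ for initialization scale $e^{-\tau}$.

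**Fine-tuning process.** Write
$$
W=\begin{pmatrix}W_1\\W_2^\top\end{pmatrix},\qquad 
\mathcal H(M)=\begin{pmatrix}0&M\\M^\top&0\end{pmatrix},\qquad 
J=\begin{pmatrix}I&0\\0&-I\end{pmatrix},\qquad C_n=B+\lambda A_n .
$$
Let $\hat\Sigma_k$ be the second moment matrix of a fresh batch of $m$ inputs, and let $h=2\eta$. One SGD step is
$$
W\leftarrow W+h\,\mathcal H\big((B-\theta)\hat\Sigma_k+\lambda(\theta^{(0)}-\theta)\big)W .
$$
The corresponding flow from the ideal checkpoint is $\dot W=\mathcal H(C_n-\kappa\theta)W$. We denote its product at time $T$ by $\theta_n(T)$, and set $L_n(T)=\|\theta_n(T)-A\|^2$.

**Definition A.1** (Regular checkpoint). Let $c_1\ge\dots\ge c_d$ be the singular values of $C_n$, and set $c_{d+1}=0$. Let $U_n,V_n$ and $\hat U_n,\hat V_n$ contain the top $n$ singular vectors of $A$ and of $C_n$. Checkpoint $n$ is *regular* if $c_n>c_{n+1}$ and
$$
\chi_n=\tfrac12\sigma_{\min}\big(\hat U_n^\top U_n+\hat V_n^\top V_n\big)>0 .
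$$
Its conditioning is
$$
\Lambda=\max\{2,\ d,\ \kappa,\ \|A\|,\ \|B\|,\ a_n^{-1},\ (c_n-c_{n+1})^{-1},\ \chi_n^{-1}\}.
$$

**Assumption A.2** (Diffuse shift). The sequences $(a_i)$ and $(b_i)$ are positive, strictly decreasing and independent of $d$, with $\sum_i a_i<\infty$ and $b_i\to0$. The matrix $G$ has a density that is invariant under left and right orthogonal transformations. Almost surely,
$$
\max_{j\le d}|\sigma_j(G)-\psi(j/d)|\to0,
$$
where $\psi:[0,1]\to[0,\infty)$ is strictly decreasing and $\frac12$-Hölder.

Gaussian matrices satisfy this assumption, with $\psi$ the upper quantile function of the quarter-circle law. Let $\mu_0$ be the law of $\pm\psi(u)$, with $u$ and the sign uniform. Define
$$
g(\zeta)=\int\frac{d\mu_0(t)}{\zeta-t},\qquad F=\frac1g,\qquad
Y(z)=\begin{cases}F^{-1}(z),& z>F(\psi(0)+),\\ \psi(0),&\text{otherwise,}\end{cases} \tag{3}
$$
where $F$ is inverted on $(\psi(0),\infty)$.

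### A.2 Formal Statement and Proof of Theorem 2.1

**Theorem A.3.** *There is an absolute constant $c$ with the following properties.*

1. *For every $A$, $\lambda$ and $1\le n<d$, checkpoint $n$ is regular for almost every $B$. If $B=U\operatorname{diag}(b)V^\top$ with $b_1>\dots>b_d>0$, every checkpoint is regular.*
2. *At a regular checkpoint, $\|\theta_n(T)-\theta_n\|\le\Lambda^ce^{-T/\Lambda}$.*
3. *At a regular checkpoint, let $\varepsilon,\delta\in(0,1)$ and $P=(\Lambda(1+T)/(\varepsilon\delta))^c$. Suppose $\eta\le1/P$, $2\eta K=T$ and $\xi\le e^{-P}$. Then for every $m\ge1$, the SGD output is within $\varepsilon$ of $\theta_n(T)$ with probability at least $1-\delta$.*

*Proof.* **Regularity.** Lebesgue and Gaussian null sets coincide, so we may take $C_n$ to be standard Gaussian. Its singular values are distinct, and its singular frames can be chosen independent and uniform. The determinant of $\hat U_n^\top U_n+\hat V_n^\top V_n$ is analytic on a product of two Stiefel manifolds, which is connected when $n<d$. It is nonzero at $(U_n,V_n)$, hence almost everywhere. With shared singular vectors, $C_n$ has strictly decreasing diagonal in that basis, and $\chi_n=1$.

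**The flow.** From the ideal checkpoint, the last $d-n$ columns of $W$ stay zero under both SGD and the flow, so we delete them. Put $H=\mathcal H(C_n)$. Since $\mathcal H(\theta)=\frac12(WW^\top-JWW^\top J)$, the mean drift is
$$
HW-\tfrac\kappa2WW^\top W+\tfrac\kappa2JW(W^\top JW). \tag{4}
$$
The matrix $J$ anticommutes with every $\mathcal H(M)$. Hence $W^\top JW$, which is initially zero, stays zero along the flow. An SGD step $D_k$ changes it by exactly $D_k^\top JD_k$.

Work in an eigenbasis in which $H=\operatorname{diag}(H_+,H_-)$, with $H_+=\operatorname{diag}(c_1,\dots,c_n)$ and $H_-\preceq c_{n+1}I$. Split the rows of $W$ into $W_+$ and $W_-$, and define
$$
\Phi(W)=(Z,N)=\big(W_-W_+^{-1},\ (W_+W_+^\top)^{-1}\big).
$$
At any $W$ with $W_+$ invertible, $\Phi$ maps the first two terms of (4) to the vector field
$$
\dot Z=H_-Z-ZH_+,\qquad \dot N=-H_+N-NH_++\kappa(I+Z^\top Z). \tag{5}
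$$
We also have
$$
WW^\top=\begin{pmatrix}I\\Z\end{pmatrix}N^{-1}\begin{pmatrix}I\\Z\end{pmatrix}^{\!\top}. \tag{6}
$$

Initially $\|Z\|_{\rm op}\le\chi_n^{-1}$ and $\|N\|_{\rm op}\le(2a_n\chi_n^2)^{-1}$. Solving the two linear equations in (5) in turn shows that $N$ stays finite, so $W_+$ stays invertible, and that
$$
\|Z(t)\|+\|N(t)-\tfrac\kappa2H_+^{-1}\|\le\Lambda^{O(1)}e^{-t/\Lambda}.
$$
The loss decreases along the flow, so $\|N^{-1}\|_{\rm op}\le\|W\|_{\rm op}^2=2\|\theta\|_{\rm op}\le\Lambda^{O(1)}$. By (6), $WW^\top$ converges to $\frac2\kappa\operatorname{diag}(H_+,0)$ at the claimed rate. The top eigenvectors of $H$ are $(\hat u_i,\hat v_i)/\sqrt2$. In the original basis, the upper right block of the limit is therefore $[C_n]_n/\kappa$. This proves part 2.

**SGD from the ideal checkpoint.** Below, "poly" denotes a fixed power of $\Lambda(1+T)/(\varepsilon\delta)$. Call the iterate $W^{(k)}$ *good* if $\Phi(W^{(k)})$ exists and lies within $\varepsilon'$ of $(Z(kh),N(kh))$. By (6) and the bounds above, we can choose $\varepsilon'=1/\text{poly}$ so that every good iterate has these properties:

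- its product is within $\varepsilon/2$ of $\theta_n(kh)$;
- $\|W\|$ and $\|W_+^{-1}\|$ are at most poly;
- the first two derivatives of $\Phi$ are at most poly on a surrounding ball of radius $1/\text{poly}$.

Let $k_0$ be the first index that is not good, or $K$ if there is none. For $k<k_0$ we have $\|D_k\|\le h\,\text{poly}\cdot(1+\|\hat\Sigma_k\|)$. Also $\mathbb E\|\hat\Sigma_k\|^2\le3d^2$ for every $m$. Write $\mathbb E_k$ for expectation given the past. By the inequalities of Markov and Doob, with probability at least $1-\delta/2$,
$$
\sum_{k<k_0}\|D_k\|^2\le h\,\text{poly},\qquad
\max_{j\le k_0}\Big\|\sum_{k<j}\Phi'(W^{(k)})[D_k-\mathbb E_kD_k]\Big\|\le\sqrt h\,\text{poly}.
$$
For $c$ large, the first bound keeps each step inside the ball above. It also bounds the sum of the Taylor remainders of $\Phi$, and it bounds $W^\top JW$ and thus the last term of (4).

Up to time $k_0$, therefore, $\Phi(W^{(k)})$ follows the Euler scheme for (5), with additive errors whose partial sums are at most $\sqrt h\,\text{poly}$. The sampled flow does too. Each entry of the difference of their $Z$-components satisfies
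$$
e_{k+1}=(1-hr)e_k+\iota_k,\qquad e_0=0,\quad 0\le hr\le1,
$$
where $r$ is a difference of eigenvalues of $H$. Summation by parts gives
$$
|e_k|\le2\max_{j\le k}\Big|\sum_{l<j}\iota_l\Big|\le\sqrt h\,\text{poly}.
$$
The same argument applies to $N$, because the additional forcing from the error in $Z^\top Z$ sums to at most $T\sqrt h\,\text{poly}$. For $c$ large, the total error at $k_0$ is below $\varepsilon'$. Hence all iterates up to $K$ are good.

**SGD from the actual checkpoint.** Run both versions on the same batches, with all $d$ columns. While they are within distance one, a step multiplies their distance by at most $1+h\,\text{poly}\cdot(1+\|\hat\Sigma_k\|)$. The different values of $\theta^{(0)}$ add at most $h\xi\,\text{poly}$. By Markov's inequality, $h\sum_{k<K}(1+\|\hat\Sigma_k\|)\le\text{poly}$ with probability at least $1-\delta/2$. The distance then stays below $\xi e^{\text{poly}}$. For $c$ large, the final products differ by at most $\varepsilon/2$. ∎

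With shared singular vectors, $Z$ vanishes along the flow. The same proof then allows $c_n$ in place of $c_n-c_{n+1}$ in the definition of $\Lambda$.

### A.3 Proof of Theorem 3.1

Write $\ell_n=\sqrt{L_n}$, $E=(B-A)/\kappa$ and $A'=A_n+(A-A_n)/\kappa$, so that $\theta_n=[A'+E]_n$. We use that $\|\cdot\|_{(k)}$ satisfies the triangle inequality, and that $|\langle M,M'\rangle|\le\|M\|_{(k)}\|M'\|$ when $M'$ has rank at most $k$.

**Part 2.** The Eckart–Young theorem gives $\ell_n\ge R_n$. It also gives $\|\theta_n-A'-E\|\le\|A_n-A'-E\|$. Expanding the squares,
$$
\|\theta_n-A'\|^2-\|A_n-A'\|^2\le2\langle E,\theta_n-A_n\rangle\le2\sqrt2\,S_n\big(\|\theta_n-A'\|+\|A_n-A'\|\big).
$$
Thus $\|\theta_n-A'\|\le R_n/\kappa+3S_n$. Adding $\|A'-A\|=(1-1/\kappa)R_n$ proves the upper bound.

For $k\le n$, write $A'+E=A_k+Z$. Then $\|Z-E\|=\|A'-A_k\|\le R_k$, so
$$
\big|\|Z\|_{(j)}-S_j\big|\le R_k\ \text{ for all }j,\qquad \big|\ell_n-\|\theta_n-A_k\|\big|\le R_k. \tag{7}
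$$
Lemma A.6 gives
$$
\|Z\|_{(n-k)}^2-\tfrac12\|Z\|_{(k)}^2\le\|\theta_n-A_k\|^2\le\|Z\|_{(n)}^2+5\|Z\|_{(k)}^2. \tag{8}
$$
For $k=\lfloor n/2\rfloor$, the left side is at least $\frac12\|Z\|_{(n-k)}^2\ge\frac14\|Z\|_{(n)}^2$. With (7), this yields $\ell_n\ge\frac12S_n-\frac32R_k$.

**Part 1.** Let $k$ attain $\rho$. If $n\le k$, then $S_n\le\rho$, and the claim follows from $R_n\le\ell_n\le R_n+3S_n$.

If $n\ge k$, use $\|Z\|_{(n-k)}^2\ge\|Z\|_{(n)}^2-\|Z\|_{(k)}^2$ and $\|Z\|_{(k)}\le\|Z\|_{(n)}$ in (8). This gives
$$
\big|\|\theta_n-A_k\|-\|Z\|_{(n)}\big|\le\tfrac32\|Z\|_{(k)}.
$$
By (7), $|\ell_n-S_n|\le\frac72R_k+\frac32S_k\le4\rho$. Together with $\ell_n\ge R_n$, this proves the claim.

**Part 3.** The matrix $\theta_n$ minimizes $\|\theta-B\|^2+\lambda\|\theta-A_n\|^2$ over matrices of rank at most $n$. For $\lambda_1<\lambda_2$, let $x_j$ and $y_j$ be the two squared norms at the respective minimizers. Then
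$$
x_1+\lambda_1y_1\le x_2+\lambda_1y_2,\qquad x_2+\lambda_2y_2\le x_1+\lambda_2y_1 .
$$
Adding gives $y_2\le y_1$, and then $x_1\le x_2$. The inequality is strict if the minimizers are unique and different. ∎

### A.4 Formal Statement and Proof of Theorem 3.3

**Theorem A.4.** *Under Assumption A.2, fix $\lambda\ge0$ and $\varepsilon\in(0,1)$. Almost surely, all checkpoints $1\le n<d$ are regular. With probability tending to one, for every $1\le n\le(1-\varepsilon)d$:*

1. *$\Delta_n>\Delta_{n-1}$;*
2. *$L_n-L_{n-1}$ has the sign of $\Theta_n(\lambda)$ whenever $\Theta_n(\lambda)\ne0$.*

*Let $r(\lambda)$ be the largest $n$ with $\Theta_n(\lambda)\le0$, or zero if there is none. Then $r$ is nondecreasing, and $r(\lambda)\le\#\{n:2\kappa a_n>\psi(0)\}$.*

*If instead $G=0$, then for all $d$ and $n\le d$,*
$$
L_n-L_{n-1}=\frac{z_n\big(b_n-(2+\lambda)a_n\big)}{\kappa^2},\qquad \Delta_n-\Delta_{n-1}=\frac{(b_n-a_n)^2}{\kappa^2}.
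$$

*Proof.* By invariance, take $U=V=I$. In all cases $\Delta_n-\Delta_{n-1}=L_n-L_{n-1}+a_n^2$. If $G=0$, then $\theta_n=\operatorname{diag}(z_1,\dots,z_n,0,\dots,0)/\kappa$, which gives the last two identities. Otherwise $B$ has a density, and regularity follows from Theorem A.3.

We have $C_n=\operatorname{diag}(z_1,\dots,z_n,b_{n+1},\dots,b_d)+G$, and
$$
L_n-\|A\|^2=\frac1{\kappa^2}\sum_{j\le n}\sigma_j(C_n)^2-\frac2\kappa\sum_{i\le d}a_i\,([C_n]_n)_{ii}. \tag{9}
$$
Let $\hat\mu_{n,i}$ be the spectral measure of $\mathcal H(C_n)$ at $f_i=(e_i,e_i)/\sqrt2$. It puts mass $\frac14(\hat u_j(i)\pm\hat v_j(i))^2$ at $\pm\sigma_j(C_n)$. The singular values are almost surely distinct, so
$$
([C_n]_n)_{ii}=\int_{|t|\ge\sigma_n(C_n)}t\,d\hat\mu_{n,i}(t). \tag{10}
$$

Apply Lemma A.8 to $C_n$ for each fixed $n$, and to $C_d$, with monomial test functions. This gives countably many limits in probability. Every sequence of dimensions therefore has a subsequence along which they all hold almost surely.

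Fix an outcome on which these limits and the limit in Assumption A.2 hold. It suffices to show that claims 1 and 2 fail for only finitely many $d$ in the subsequence. Suppose they fail at $n=n(d)$ infinitely often. Passing to a further subsequence, either $n$ is constant, or $n\to\infty$ with $n/d\to u\le1-\varepsilon$. The entries (10) are uniformly bounded and $\sum a_i<\infty$, so we may take limits term by term in the last sum of (9).

**Constant $n$.** For $j\le n$ we have $\sigma_j(C_n)\to Y(z_j)$. We claim that (10) tends to $Y(z_i)Y'(z_i)$ for $i\le n$, and to zero for $i>n$.

If $Y(z_n)>\psi(0)$, then $Y(z_n)>Y(b_{n+1})$. For large $d$, the cutoff in (10) can be replaced by a constant strictly between these two values. Lemma A.8 then gives the claim.

If $Y(z_n)=\psi(0)$, the cutoff tends to $\psi(0)$, and the limiting measures have no atoms at $\pm\psi(0)$. Since $Y'(b_i)=0$ for $i>n$, the claim follows again.

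Substituting into (9) at $n$ and at $n-1$ gives
$$
L_n-L_{n-1}\to\frac{Y(z_n)\,\Theta_n(\lambda)}{\kappa^2}.
$$
With $y=Y(z_n)/\kappa$, the increment of $\Delta_n$ tends to $(y-a_n)^2+2a_ny(1-Y'(z_n))$. This is positive by Lemma A.7. Both claims thus hold eventually, a contradiction.

**Growing $n$.** For fixed $k$ and large $d$, Weyl's inequalities give
$$
\sigma_{n+k}(G)-z_{k+1}\le\sigma_n(C_n)\le\sigma_{n-k}(G)+z_{k+1}.
$$
Letting $d\to\infty$ and then $k\to\infty$ shows that $\sigma_n(C_n)\to\psi(u)$. Likewise $\sigma_{n-1}(C_{n-1})\to\psi(u)$.

Both $C_n$ and $C_{n-1}$ are within $\lambda a_n\to0$ of $C_d$ in operator norm. Hence, for fixed $i$, both $\hat\mu_{n,i}$ and $\hat\mu_{n-1,i}$ converge to $\mu_{z_i}$, which has no atoms at $\pm\psi(u)$. By (10), the last sum in (9) has the same limit at $n$ and at $n-1$.

Mirsky's inequality gives $\sum_j|\sigma_j(C_n)-\sigma_j(C_{n-1})|\le\lambda a_n\to0$. The first sum in (9) therefore changes by $\sigma_n(C_n)^2+o(1)$, and
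$$
L_n-L_{n-1}\to\psi(u)^2/\kappa^2>0 .
$$
By Lemma A.7,
$$
\Theta_n(\lambda)>\psi(0)-2\kappa a_n, \tag{11}
$$
which is positive for large $n$. Both claims again hold eventually, a contradiction.

**The inflection point.** The bound on $r(\lambda)$ follows from (11). Let $\lambda'>\lambda$ and $z'=b_n+\lambda'a_n$. Convexity gives $Y(z')\le Y(z_n)+(\lambda'-\lambda)a_nY'(z')$ and $Y'(z')\ge Y'(z_n)\ge0$. Hence
$$
\Theta_n(\lambda')\le Y(z_n)-2(1+\lambda)a_nY'(z')\le\Theta_n(\lambda),
$$
so $r(\lambda')\ge r(\lambda)$. ∎

### A.5 Formal Statement and Proof of Theorem 3.4

With $\mu_x$ as in Lemma A.8, define
$$
\phi_n(T)=\int e^{Tt}\,d\mu_{z_n}(t),\qquad w_n=\frac{a_n}{1+2\kappa a_n\int_0^T\phi_n(2t)\,dt}.
$$

**Theorem A.5.** *Under Assumption A.2, fix $\lambda\ge0$ and $T>0$. For each $n\ge1$, as $d\to\infty$, the increment $L_n(T)-L_{n-1}(T)$ converges in probability to*
$$
I_n=w_n^2\,\phi_n(2T)^2-2a_nw_n\,\phi_n(T)^2 .
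$$
*The limiting increment of the forgetting, $I_n+a_n^2$, is positive. For all sufficiently large $n$, we have $I_n>0$ if $T>T_*$, and $I_n<0$ if $T<T_*$.*

*Proof.* Take $U=V=I$ and $H=\mathcal H(C_n)$. By (4), $X=WW^\top$ satisfies $\dot X=HX+XH-\kappa X^2$. Let $W_0$ have columns $\sqrt{2a_i}f_i$ for $i\le n$. Differentiation verifies the classical formula
$$
X(T)=e^{TH}W_0\Big(I+\kappa\int_0^TW_0^\top e^{2tH}W_0\,dt\Big)^{-1}W_0^\top e^{TH}.
$$
Balancedness gives $\|\theta\|^2=\frac14\operatorname{tr}X^2$. With $f_{-i}=(e_i,-e_i)/\sqrt2$, we also have $\theta_{ii}=\frac12(f_i^\top Xf_i-f_{-i}^\top Xf_{-i})$.

By Lemma A.8, the matrix being inverted tends to $\operatorname{diag}(a_i/w_i)$, and
$$
\|\theta_n(T)\|^2\to\sum_{i\le n}w_i^2\phi_i(2T)^2,\qquad \theta_n(T)_{ii}\to\mathbf 1_{i\le n}\,w_i\phi_i(T)^2 .
$$
The first limit bounds the entries of $\theta_n(T)$, and $\sum a_i<\infty$. We may therefore pass to the limit in $\langle A,\theta_n(T)\rangle$, which gives $I_n$.

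The Cauchy–Schwarz inequality gives $\phi_n(T)^2<\phi_n(2T)$, since $\mu_{z_n}$ is not a point mass. Hence $I_n+a_n^2>(w_n\phi_n(2T)-a_n)^2\ge0$.

As $n\to\infty$, we have $z_n\to0$, so $\mu_{z_n}\to\mu_0$ with uniformly bounded supports. Thus $\phi_n\to\phi$ and $w_n/a_n\to1$, and
$$
I_n/a_n^2\to\phi(2T)^2-2\phi(T)^2 .
$$
Finally, $\log\phi$ is convex and strictly increasing on $[0,\infty)$, with $\phi(0)=1$. So $\phi(2T)/\phi(T)$ increases strictly from $1$ to $\infty$, and it crosses $\sqrt2$ exactly once, at $T_*$. ∎

### A.6 Technical Lemmas

**Lemma A.6.** *Let $X_0$ have rank at most $k\le n$, and let $X=[X_0+Z]_n$. Then*
$$
\|Z\|_{(n-k)}^2-\tfrac12\|Z\|_{(k)}^2\le\|X-X_0\|^2\le\|Z\|_{(n)}^2+5\|Z\|_{(k)}^2 .
$$

*Proof.* Let $Q=X_0+Z-X$. Since $\langle X,Q\rangle=0$,
$$
\|X-X_0\|^2=\|Z-Q\|^2=\|Z\|^2-\|Q\|^2+2\langle X_0,Q\rangle. \tag{12}
$$
Weyl's inequalities give $\sigma_{i+k}(Z)\le\sigma_i(X_0+Z)\le\sigma_{i-k}(Z)$ for $i>k$, where singular values of index above $d$ are zero. Hence $\|Q\|_{(k)}\le\|Z\|_{(k)}$, and
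$$
\|Z\|_{(n-k)}^2\le\|Z\|^2-\|Q\|^2\le\|Z\|_{(n+k)}^2\le\|Z\|_{(n)}^2+\|Z\|_{(k)}^2 .
$$

Let $\Pi$ project a matrix, on both sides, away from the top $n$ singular vectors of $X_0+Z$. Then $X_1=\Pi X_0=Q-\Pi Z$ has rank at most $k$. It follows that $\|X_1\|\le2\|Z\|_{(k)}$, and so
$$
\langle X_0,Q\rangle=\langle X_1,Q\rangle\le\|X_1\|\,\|Q\|_{(k)}\le2\|Z\|_{(k)}^2 .
$$
In the other direction,
$$
\langle X_1,Q\rangle=\|X_1\|^2+\langle X_1,Z\rangle\ge\|X_1\|^2-\|X_1\|\,\|Z\|_{(k)}\ge-\tfrac14\|Z\|_{(k)}^2 .
$$
Substituting these bounds into (12) finishes the proof. ∎

**Lemma A.7.** *Under Assumption A.2,*
$$
\int(t-t')^{-2}\,d\mu_0(t')=\infty\qquad\text{whenever }|t|\in[\psi(1),\psi(0)]. \tag{13}
$$
*The function $Y$ is convex and continuously differentiable on $(0,\infty)$, with $Y\ge\psi(0)>0$ and $0\le Y'<1$.*

*Proof.* If $|t|=\psi(u_0)$, the Hölder condition bounds the integral below by a multiple of $\int_0^1|u-u_0|^{-1}du=\infty$.

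For $y>\psi(0)$, let $M_j=\int(y-t)^{-j}d\mu_0(t)$. By Cauchy–Schwarz,
$$
F'=\frac{M_2}{M_1^2}>1,\qquad F''=\frac{2(M_2^2-M_1M_3)}{M_1^3}\le0 .
$$
So $F^{-1}$ is convex, with derivative in $(0,1)$. If $F(\psi(0)+)>0$, then $M_1$ stays bounded as $y\downarrow\psi(0)$, while $M_2\to\infty$ by (13). The two branches of $Y$ then meet with derivative zero. ∎

**Lemma A.8.** *Let $G$ satisfy Assumption A.2, and let $x_1\ge x_2\ge\dots>0$ tend to zero. Put $C=\operatorname{diag}(x_1,\dots,x_d)+G$ and $f_{\pm i}=(e_i,\pm e_i)/\sqrt2$. For $x>0$, let $\mu_x$ be the probability measure with Stieltjes transform $1/(F-x)$.*

1. *For fixed $j\ge1$, $\sigma_j(C)\to Y(x_j)$ in probability.*
2. *For continuous $\varphi$ and fixed $i\ge1$ and $j\ne0$, $f_j^\top\varphi(\mathcal H(C))f_i\to\mathbf 1_{i=j}\int\varphi\,d\mu_{x_i}$ in probability.*
3. *The measure $\mu_x$ has no atom at any $t$ with $|t|\in[\psi(1),\psi(0)]$. Its restriction to $|t|>\psi(0)$ is $Y'(x)\,\delta_{Y(x)}$.*

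*Proof.* Setting $x_l=0$ for $l>k$ changes each singular value by at most $x_{k+1}$. It changes the resolvent at $\zeta\notin\mathbb R$ by at most $x_{k+1}/|\operatorname{Im}\zeta|^2$ in operator norm. So it suffices to prove parts 1 and 2 for a perturbation of fixed rank $k\ge\max\{i,|j|\}$.

Part 1 is then the theorem of Benaych-Georges and Nadakuditi (2012). For square matrices it says the following. Suppose that the empirical singular value law of $G$ converges almost surely to a compactly supported law, and that $\sigma_1(G)$ converges to its upper edge. Add a matrix with singular values $x_1\ge\dots\ge x_k>0$ and independent, uniformly random singular vectors. For $j\le k$, the $j$th singular value converges to the solution $y$ of $g(y)^2=x_j^{-2}$ beyond the edge if one exists, and to the edge otherwise. By invariance of $G$, our fixed singular vectors give the same singular value distribution.

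For part 2, write $G=O_1\Sigma O_2^\top$, with $O_1,O_2$ Haar distributed and independent of each other and of $\Sigma$. The diagonal blocks of $(\zeta-\mathcal H(G))^{-1}$ are $O_l\,\zeta(\zeta^2-\Sigma^2)^{-1}O_l^\top$ for $l=1,2$. The off-diagonal blocks are $O_1\Sigma(\zeta^2-\Sigma^2)^{-1}O_2^\top$ and its transpose. Given $\Sigma$, each entry has variance $O(1/d)$. Its mean tends to $g(\zeta)$ on the diagonal and is zero elsewhere.

The compression of this resolvent to the span of $f_{\pm1},\dots,f_{\pm k}$ therefore tends to $g(\zeta)I$. On this span the perturbation is $\operatorname{diag}(\pm x_l)$, and it vanishes on the complement. By the resolvent identity, the compression of $(\zeta-\mathcal H(C))^{-1}$ tends to $\operatorname{diag}\big(1/(F(\zeta)\mp x_l)\big)$. The spectra are uniformly bounded, so this proves both the existence of $\mu_x$ and part 2.

For part 3, suppose that $\mu_x$ has an atom at $t$. Then $F(t+\mathrm i\epsilon)=x+O(\epsilon)$, and hence $\operatorname{Im}g(t+\mathrm i\epsilon)=O(\epsilon)$. This bounds $\int((t-t')^2+\epsilon^2)^{-1}d\mu_0(t')$ as $\epsilon\to0$. By (13), that is impossible when $|t|\in[\psi(1),\psi(0)]$.

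On $|t|>\psi(0)$, the function $F$ is real and analytic, and it is negative for $t<0$. The only possible pole of $1/(F-x)$ there is at $Y(x)$. It is present exactly when $Y(x)>\psi(0)$, and its residue is $1/F'(Y(x))=Y'(x)$. ∎
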